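\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\DeclareMathOperator{\Rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}

\begin{document}
\begin{frontmatter}

\title{Flatness of Discrete-Time Systems Around Equilibria Is Universal for Polynomial Functional-Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under constant rank assumptions, forward- and backward-flatness can be checked by differentiation and linear algebra, whereas the known conditions for general difference flatness involve partial differential equations. We show that this difficulty is intrinsic. Consider finitely many polynomial equations in unknown functions, their partial derivatives and their compositions, with prescribed initial terms at the origin. From these we construct a cubic discrete-time system, in general with many inputs, which is flat around its equilibria if and only if the equations have a formal power series solution. It has an analytic flat output if and only if they have a convergent solution. As a consequence, the flat polynomial systems with rational coefficients are not recursively enumerable, even for flat outputs that depend only on the state, and some of them have no flat output with a computable Taylor series at the origin. We also obtain a family of cubic systems for which the existence of an analytic flat output is equivalent to Brjuno's small divisor condition.
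\end{abstract}

\end{frontmatter}

\section{Introduction}
A control system is flat if its trajectories correspond one-to-one to the freely assignable trajectories of an output. The notion goes back to \cite{FLMR95} in continuous time and is a standard tool for trajectory planning and tracking. In discrete time, the correspondence may involve finitely many past and future values of the system variables, see \cite{GM20} and \cite{DKS22}. This property is called difference flatness.

Two special cases are well understood under constant rank assumptions. Forward-flatness, where no past values occur, is characterized by a finite sequence of distributions (\cite{KDS23}). Backward-flatness, where no future values occur, was reduced to forward-flatness by a time reversal in \cite{SKS26}, and a direct test followed in \cite{KSS26}. These tests need only differentiation and linear algebra, and a flat output is obtained by straightening out the resulting distributions. For the general case, \cite{Kal22} gave necessary and sufficient conditions which contain free choices and require the solution of partial differential equations. \cite{SKS26} point to this drawback and name a computationally feasible test for general difference flatness as the goal. It is therefore natural to ask whether the differential equations belong to the method or to the problem, and which equations can occur.

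We prove that they belong to the problem, and that all polynomial ones occur. The equations we admit are polynomial in unknown functions, their partial derivatives and their compositions, and finitely many initial terms are prescribed at the origin. To each such problem we assign a polynomial system of degree at most three with controllable linearizations. Around any of its equilibria, this system is flat if and only if the problem has a formal solution, and it has an analytic flat output if and only if the problem has a convergent solution. The same equivalence holds for algebraic, differentially algebraic and, for computable data, computable series (Theorem \ref{thm:main}). If a solution exists, the flat output can be chosen as a function of the state. If none exists, flat outputs with any number of shifts are excluded. We call this universality, by analogy with the theorem of \cite{Mnev88} on configuration spaces.

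Every phenomenon exhibited by the power series solutions of such equations thus reappears in the flatness problem. Flatness cannot always be confirmed by a terminating procedure, even if an $x$-flat output exists. A flat system need not have a flat output with a computable Taylor series. Smooth and analytic flatness differ for polynomial systems, and the latter can depend on small divisors. All these statements concern flatness around equilibria. The constructed systems have many states and inputs, and we make no claim about systems with few inputs.

The proof uses several known ideas. Differentiation with respect to an extreme derivative or shift of the flat output underlies the ruled manifold criterion of \cite{Slu93} and \cite{Rou94}, the decomposition of \cite{KSD21}, and the rank conditions in \cite{SKS25,SKS26}. Here we differentiate with respect to the earliest and the latest shift simultaneously. The flat outputs come from the canonical form of time-varying linear systems (cf.\ \cite{Sil66}). The translation of Diophantine equations into differential equations in Section \ref{sec:consequences} is taken from \cite{DL84}.

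The paper is organized as follows: Section \ref{sec:two} recalls flatness and specifies the equations and the classes of power series under consideration. In Section \ref{sec:three}, we construct systems whose flatness is governed by prescribed relations between the values of an unknown function at two points. Section \ref{sec:four} contains the universality theorem, its consequences for flatness tests, and examples.

\paragraph*{Notation}
A superscript $+$ indicates one forward-shift. For $k\in\mathbb{Z}$, the $k$th shift of $y$ is $y_{[k]}$, and $y_{[i,k]}=(y_{[i]},\ldots,y_{[k]})$. Components carry upper indices, $|\cdot|$ is the Euclidean norm of a tuple or the length of a multi-index, and $\mathbb{N}$ contains $0$. Smooth means $C^\infty$, and smooth functions are understood as germs. The ring of formal power series in $a$ is $\mathbb{R}[[a]]$, and its quotient field is $\mathbb{R}((a))$, also for several variables.

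\section{Discrete-Time Systems and Flatness}\label{sec:two}

\subsection{Flatness Around an Equilibrium}
We work in the setting of \cite{DKS22} and \cite{SKS26}. Let
\begin{equation}\label{eq:sys}
x^+=f(x,u)\,,\quad \dim(x)=n\,,\quad\dim(u)=m
\end{equation}
be a smooth system with $\Rank(\partial_uf)=m$ and $\Rank(\partial_{(x,u)}f)=n$. Choose $m$ of the coordinates $(x,u)$, denoted by $\zeta$, such that $(x,u)\mapsto(f(x,u),\zeta)$ is a local diffeomorphism. Then
\begin{equation}\label{eq:coordinates}
\ldots,\zeta_{[-2]},\zeta_{[-1]},x,u,u_{[1]},u_{[2]},\ldots
\end{equation}
are coordinates for the trajectories near an equilibrium. The forward-shift $\delta$ acts invertibly on functions of finitely many of these coordinates.

\begin{defn}\label{def:flat}
An $m$-tuple of smooth functions
\begin{equation*}
y=\varphi(\zeta_{[-L,-1]},x,u_{[0,L]})
\end{equation*}
is a flat output of \eqref{eq:sys} around an equilibrium if, for a sufficiently large $L$ and a smooth map $F=(F_x,F_u)$,
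\begin{equation}\label{eq:param}
(x,u)=F(\delta^{-L}\varphi,\ldots,\delta^{L}\varphi)
\end{equation}
holds near that equilibrium. The system is then called flat around the equilibrium. A flat output $y=\varphi(x)$ is called $x$-flat.
\end{defn}

We measure the regularity of a flat output by its Taylor series at the equilibrium.

\begin{defn}\label{def:class}
An admissible class $\mathcal{C}$ consists of a ring between $\mathbb{Q}[\xi]$ and $\mathbb{R}[[\xi]]$ for every finite tuple of variables $\xi$, such that $\mathcal{C}$ is closed under
\begin{enumerate}[(i)]
\item partial differentiation and substitution of series in $\mathcal{C}$ without constant term,
\item inversion of formal diffeomorphisms,
\item division, whenever the quotient is a power series,
\item passing from $S(\xi)$ to the real and imaginary part of $S(\xi+\mathrm{i}\xi')$.
\end{enumerate}
A smooth function is of class $\mathcal{C}$ if its Taylor series at the point under consideration belongs to $\mathcal{C}$.
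\end{defn}

The formal, the convergent and the algebraic series form admissible classes. So do the differentially algebraic series, whose partial derivatives of all orders generate a field of finite transcendence degree over $\mathbb{R}$. For them, the closure properties follow from the chain rule and the fact that a homomorphism cannot increase the transcendence degree. A further admissible class consists of the computable series, whose coefficients can be approximated to any given precision by one algorithm. Here, all four operations can be carried out recursively on the coefficients.

The first part of the next lemma is well known (\cite{DKS22}). We include the proof since we need the statement at the equilibrium itself.

\begin{lem}\label{lem:independent}
The shifts of a flat output $\varphi$ have linearly independent differentials at the equilibrium, and $\delta F_x=f(F_x,F_u)$ holds identically in the variables $y_{[k]}$. If $f$ and $\varphi$ are of class $\mathcal{C}$, then so is $F$.
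\end{lem}
\begin{pf}
At the equilibrium, the differentials of \eqref{eq:coordinates} span a module over $\mathbb{R}[\delta,\delta^{-1}]$. It contains the $m$ independent elements $\mathrm{d}u^j$, and by \eqref{eq:param} it is generated by the $m$ elements $\mathrm{d}\varphi^j$. Hence the latter form a basis. Any finite set of shifts of $\varphi$ can therefore be completed to local coordinates by some of the functions \eqref{eq:coordinates}. Writing \eqref{eq:sys} and \eqref{eq:param} in these coordinates gives the remaining claims.
\end{pf}

\subsection{Functional-Differential Equations}
Let $h=(h^1,\ldots,h^s)$ be unknown real power series in $\xi=(\xi^1,\ldots,\xi^d)$. For a $d$-tuple of indices $I=(i_1,\ldots,i_d)$, put $h^I=(h^{i_1},\ldots,h^{i_d})$. We consider problems of the form
\begin{equation}\label{eq:problem}
\begin{gathered}
P\big(\xi,h,\partial_\xi h,(h\circ h^I)_{I\in\mathcal{I}}\big)=0\,,\\
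h(0)=0\,,\qquad \partial_\xi h(0)=J\,,
\end{gathered}
\end{equation}
where $P$ is a finite tuple of real polynomials, $\mathcal{I}$ is a set of $d$-tuples, and $J$ is a given real matrix. The format of the problem consists of $d$, $s$, $\mathcal{I}$, the number of equations, and a bound on their degrees.

\begin{rem}\label{rem:order}
Equations of any order $r\geq1$ can be written in the form \eqref{eq:problem}, provided that the Taylor polynomials of degree $r$ of the unknowns are prescribed. One takes as components of $h$ all derivatives of order less than $r$, minus their values at the origin. Nested compositions, and compositions with polynomial maps that fix the origin, are covered by introducing further components of $h$.
\end{rem}

We will repeatedly use two elementary facts. The first is Hadamard's lemma: a smooth function which vanishes where certain coordinates $\epsilon^1,\ldots,\epsilon^k$ vanish is of the form $\sum_j\epsilon^jv^j$. The $v^j$ can be taken as the difference quotients that arise when the $\epsilon^j$ are set to zero one after the other. They are then analytic, or of class $\mathcal{C}$, whenever the given function is.

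For the second fact, let $Z$ be a formal submanifold, defined by the vanishing of some members of a formal coordinate system. The lowest total degree of a series in these coordinates is denoted by $\ord_Z$. It extends to a valuation of the quotient field. Since leading terms of squares cannot cancel over $\mathbb{R}$,
\begin{equation}\label{eq:squares}
\ord_Z(S_1^2+\ldots+S_k^2)=2\min_i\ord_ZS_i\,.
\end{equation}
In particular, a sum of squares vanishes only if all its terms vanish. If the sum equals $1$, then $\ord_ZS_i\geq0$ for all $i$ and all $Z$.

\section{Flat Systems and Two-Point Equations}\label{sec:three}
In this section, we first construct a system whose flatness is tied to given bilinear difference equations. We then show that such equations can express arbitrary polynomial relations between two values of an unknown function.

\subsection{A System for Given Bilinear Equations}
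Let $C_1(p),\ldots,C_r(p)$ be $M\times M$ matrices whose entries are affine functions of $p\in\mathbb{R}^{n_p}$. Consider the equations
\begin{equation}\label{eq:bilinear}
\nu^TC_l(p)\,\delta\nu=0\,,\quad l=1,\ldots,r
\end{equation}
for an unknown vector $\nu$. We assign to them the system
\begin{equation}\label{eq:universal}
\begin{aligned}
q^+&=q+p\,,\qquad p^+=u_p\,,\qquad w^+=u_w\,,\\
z^{1,+}&=z^1+\tr w\,,\\
z^{j+1,+}&=z^{j+1}+z^j+\phi^j\,,\quad j=1,\ldots,N-1
\end{aligned}
\end{equation}
with state $(q,p,w,z)$ and input $(u_p,u_w)$. Here $w$ and $u_w$ are symmetric $M\times M$ matrices. The list $\phi^1,\ldots,\phi^{N-1}$ consists of two groups, in this order:
\begin{enumerate}[(I)]
\item the entries of all matrices $w$, $p^iw$ and $p^ip^kw$, and all $2\times2$ minors of $w$,
\item the entries of all matrices $w\,C_l(p)\,u_w$.
\end{enumerate}
The system has degree at most three and satisfies the rank assumptions everywhere, with $\zeta=(p,w)$. The coordinates \eqref{eq:coordinates} are $q$, $z$ and $(p,w)_{[k]}$, $k\in\mathbb{Z}$. The origin is an equilibrium, and $p=0$ at every equilibrium.

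Throughout this section, we fix an equilibrium and an admissible class $\mathcal{C}$. We assume that the coordinates of the equilibrium and the coefficients of the given equations are constants in $\mathcal{C}$.

\begin{prop}\label{prop:sufficient}
Suppose that \eqref{eq:bilinear} has a smooth solution $\nu(p_{[0,2]})$ of class $\mathcal{C}$ with $\nu(0)\neq0$. Then \eqref{eq:universal} has a flat output of class $\mathcal{C}$ which depends only on $q$, $z$ and $(p,w)_{[-N-1,2]}$. It is analytic if $\nu$ is analytic.
\end{prop}
\begin{pf}
Put
\begin{equation*}
E=\frac{\nu\nu^T}{\nu^T\nu}\,,\qquad\beta=\tr w\,,\qquad\bar w=w-\beta E\,,
\end{equation*}
so that $\tr\bar w=0$. Since $E$ has rank one, the functions (I) are affine in $\beta$ after substituting $w=\bar w+\beta E$. Since $EC_l\,\delta E=0$, the functions (II) are affine in $(\beta,\beta^+)$. Thus
\begin{equation*}
z^+=\Lambda z+c+\gamma_0\beta+\gamma_1\beta^+\,,
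\end{equation*}
where $\Lambda$ is the lower triangular Jordan block with eigenvalue $1$, and $c,\gamma_0,\gamma_1$ are functions of $p_{[0,3]}$ and $\bar w_{[0,1]}$. The first components of $\gamma_0$ and $\gamma_1$ are $1$ and $0$. With $\tilde z=z-(\delta^{-1}\gamma_1)\beta$ and $\gamma=\gamma_0+\Lambda\,\delta^{-1}\gamma_1$ we get
\begin{equation}\label{eq:ltv}
\tilde z^+=\Lambda\tilde z+c+\gamma\beta\,.
\end{equation}
The first component of $\gamma$ is $1$, so $\gamma$ is a cyclic vector of $\Lambda$. At the equilibrium all shifts of $\gamma$ agree, and hence
\begin{equation*}
W=\big[\,\delta^{-1}\gamma,\ \Lambda\,\delta^{-2}\gamma,\ \ldots,\ \Lambda^{N-1}\delta^{-N}\gamma\,\big]
\end{equation*}
is invertible. Let $\ell$ be the last row of $W^{-1}$ and $\theta=\ell\tilde z$. By \eqref{eq:ltv},
\begin{equation*}
\delta^k\theta=(\delta^k\ell)\Big(\Lambda^k\tilde z+\sum_{j=0}^{k-1}\Lambda^{k-1-j}\,\delta^j(c+\gamma\beta)\Big).
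\end{equation*}
The coefficient of $\delta^j\beta$ is $\delta^k(\ell\Lambda^i\delta^{-i-1}\gamma)$ with $i=k-1-j$. It equals $0$ for $i<N-1$ and $1$ for $i=N-1$. The matrix with the rows $(\delta^k\ell)\Lambda^k$, $0\leq k<N$, is invertible, because at the equilibrium its product with $W$ is anti-triangular with ones on the antidiagonal.

Consequently, given finitely many shifts of $(p,\bar w)$, the functions $\theta_{[0,N-1]}$ determine $\tilde z$, and then $\theta_{[N]}$ determines $\beta$. From these we recover $z$, $w$ and the inputs. Since $p=q^+-q$,
\begin{equation*}
y=(q,\bar w,\theta)
\end{equation*}
is a flat output, where one diagonal entry of the traceless symmetric matrix $\bar w$ is omitted. It has $n_p+M(M+1)/2=m$ components. Its regularity and its arguments can be read off from the formulas.
\end{pf}

\begin{rem}\label{rem:controllable}
The linearization of \eqref{eq:universal} at an equilibrium is affine in $(\beta,\beta^+)$ for any constant symmetric matrix $E$ with $\tr E=1$. By the same computation it is flat, and hence controllable, whether or not \eqref{eq:bilinear} has a solution.
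\end{rem}

In the converse direction, we extract a solution of \eqref{eq:bilinear} from the first and the last block column of the Jacobian of an arbitrary flat parameterization. For forward- and backward-flat outputs, one of these blocks has the full rank $m$ (\cite{SKS26}). In general both may have lower rank, and for the system \eqref{eq:universal} their directions carry the unknown $\nu$.

\begin{prop}\label{prop:necessary}
Suppose that \eqref{eq:universal} has a flat output of class $\mathcal{C}$. Then \eqref{eq:bilinear} has a solution $\nu\neq0$ whose entries are series in $\mathcal{C}$ in finitely many of the coordinates \eqref{eq:coordinates}, centered at the equilibrium.
\end{prop}
\begin{pf}
We may assume that the flat output vanishes at the equilibrium. By Lemma \ref{lem:independent}, we can regard the system variables as series in $\mathcal{C}$ in independent variables $y_{[k]}$. These series are nonconstant and satisfy \eqref{eq:universal}. Call the smallest interval that contains all $k$ for which $y_{[k]}$ occurs in a nonconstant series its window. If $S$ has the window $[i,k]$, then $\delta S-S$ has the window $[i,k+1]$.

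Step 1) Let $[r_1,r_2]$ be the smallest interval containing the windows of all components of $(p,w)$. From $\delta z^1-z^1=\tr w$ it follows that $r_1<r_2$ and that the window of $z^1$ lies in $[r_1,r_2-1]$. Now use
\begin{equation}\label{eq:telescope}
\phi^j=\delta z^{j+1}-z^{j+1}-z^j
\end{equation}
and $u_w=\delta w$. By induction on $j$, the windows of $z^j$ and $z^{j+1}$ lie in $[r_1,r_2-1]$ if $\phi^j$ belongs to (I), and in $[r_1,r_2]$ if $\phi^j$ belongs to (II).

Choose partial derivatives $\partial_-$ and $\partial_+$ with respect to one component of $y_{[r_1]}$ and one component of $y_{[r_2]}$, such that neither annihilates the pair $(p,w)$. Let $\partial_+'=\delta\,\partial_+\delta^{-1}$ be the corresponding derivative with respect to $y_{[r_2+1]}$. By \eqref{eq:telescope}, $\partial_-\partial_+$ annihilates the functions (I), and $\partial_-\partial_+'$ annihilates the functions (II). In particular, $\partial_-\partial_+w=0$. Put
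\begin{equation*}
A=\partial_-w\,,\qquad B=\partial_+w\,.
\end{equation*}

Step 2) For $S=p^i$ and for $S=p^ip^k$, the identity $\partial_-\partial_+(Sw)=0$ reads
\begin{equation}\label{eq:leibniz}
(\partial_-\partial_+S)\,w+(\partial_-S)\,B+(\partial_+S)\,A=0\,.
\end{equation}
Subtract from the equation for $p^ip^k$ the equations for $p^i$ and $p^k$, multiplied by $p^k$ and $p^i$, respectively. This leaves
\begin{equation*}
(\partial_-p^i\,\partial_+p^k+\partial_-p^k\,\partial_+p^i)\,w=0\,.
\end{equation*}
Since $w\neq0$, the symmetric product of the vectors $\partial_-p$ and $\partial_+p$ vanishes, so one of them is zero. If $\partial_-p=0$, then $A\neq0$, and \eqref{eq:leibniz} gives $(\partial_+p^i)A=0$. The other case is symmetric. Hence
\begin{equation*}
\partial_-p=\partial_+p=0\,,\qquad A\neq0\,,\qquad B\neq0\,.
\end{equation*}

Step 3) We claim that $\im A\cap\im B\neq0$ over the quotient field of the series in $\mathcal{C}$. Regard symmetric matrices as bilinear forms. For constant vectors $\lambda,\lambda'$, the function $w(\lambda,\lambda)w(\lambda',\lambda')-w(\lambda,\lambda')^2$ is a linear combination of $2\times2$ minors of $w$. Applying $\partial_-\partial_+$ yields
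\begin{multline}\label{eq:polar}
A(\lambda,\lambda)B(\lambda',\lambda')+B(\lambda,\lambda)A(\lambda',\lambda')\\
=2A(\lambda,\lambda')B(\lambda,\lambda')\,.
\end{multline}
This is a polynomial identity in $\lambda,\lambda'$, so it holds for vectors over the quotient field as well. If the claim were false, then $\ker A+\ker B$ would be the whole space. As $A$ and $B$ are nonzero, there would be a $\lambda\in\ker B$ with $A(\lambda,\lambda)\neq0$ and a $\lambda'\in\ker A$ with $B(\lambda',\lambda')\neq0$. This contradicts \eqref{eq:polar}.

Step 4) We have $\partial_+'(wC_l\,\delta w)=wC_l\,\delta B$, and $\partial_-$ annihilates both $p$ and $\delta B$. The functions (II) therefore give
\begin{equation*}
A\,C_l(p)\,\delta B=0\,.
\end{equation*}
Thus every $\nu\in\im A\cap\im B$ solves \eqref{eq:bilinear}. Choose $\nu\neq0$, clear its denominators, and substitute $y_{[k]}=\delta^k\varphi$. This substitution commutes with $\delta$ and is injective by Lemma \ref{lem:independent}.
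\end{pf}

\subsection{Two-Point Equations}
The solution obtained in Proposition \ref{prop:necessary} may vanish at the equilibrium, and it may depend on all system variables and on arbitrarily many shifts. We now choose the matrices $C_l$ such that it nevertheless yields a function of a single point.

\begin{defn}\label{def:twopoint}
A two-point problem is a system
\begin{equation}\label{eq:twopoint}
\Gamma\big(a,b,H(a),H(b),v(a,b)\big)=0\,,\quad a,b\in\mathbb{R}^{n_p}
\end{equation}
with a polynomial map $\Gamma$ and unknown tuples $H$ and $v$.
\begin{enumerate}[(i)]
\item A regular solution of class $\mathcal{C}$ consists of smooth functions of class $\mathcal{C}$ that vanish at the origin.
\item A bounded solution of class $\mathcal{C}$ consists of a tuple $H(a)$ of quotients of series in $\mathcal{C}$ and a tuple $v$ over $\mathbb{R}((a,b))$, such that $1-|H(a)|^2-|v|^2$ is a sum of squares in $\mathbb{R}((a,b))$.
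\end{enumerate}
\end{defn}

\begin{thm}\label{thm:twopoint}
For every two-point problem, one can construct affine matrices $C_l(p)$, independent of $\mathcal{C}$ and of the equilibrium, with the following properties.
\begin{enumerate}[(i)]
\item If there is a regular solution of class $\mathcal{C}$, then \eqref{eq:universal} has a flat output as in Proposition \ref{prop:sufficient}. It is analytic if the solution is analytic.
\item If \eqref{eq:universal} has a flat output of class $\mathcal{C}$, then there is a bounded solution of class $\mathcal{C}$.
\end{enumerate}
\end{thm}
\begin{pf}
Step 1) Construction. For a tuple of variables $\eta=(\hat p,H,v,v')$, consider the difference equations
\begin{equation}\label{eq:sliding}
\begin{gathered}
\hat p=p\,,\qquad|H^+-H|^2=(\hat p^+-\hat p)^Tv'\,,\\
\Gamma(\hat p,\hat p^+,H,H^+,v)=0\,.
\end{gathered}
\end{equation}
Let $\kappa$ bound their degrees. Introduce a vector $\mu$ with one entry $\mu^\alpha$ for each monomial $\eta^\alpha$, $|\alpha|\leq\kappa$, and one further entry $\varrho$. Impose the quadratic equations
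\begin{equation}\label{eq:quadrics}
\begin{aligned}
\mu^0\mu^{\alpha+\alpha'}&=\mu^\alpha\mu^{\alpha'}\,,\quad|\alpha+\alpha'|\leq\kappa\,,\\
(\mu^0)^2&=\varrho^2+\textstyle\sum_{\alpha\neq0}(\mu^\alpha)^2\,,
\end{aligned}
\end{equation}
and write each of them as $\mu^TQ\mu=0$. Over a quotient field of real power series, every nonzero solution has $\mu^0\neq0$. After scaling to $\mu^0=1$, it satisfies $\mu^\alpha=\eta^\alpha$ for a unique $\eta$. Each equation in \eqref{eq:sliding} then takes the form $\mu^TG(p)\mu^+=0$ with a matrix $G$ that is affine in $p$.

Let $\nu$ be a square matrix whose rows and columns are indexed like $\mu$. We define \eqref{eq:bilinear}, with $\nu$ read as a vector, to consist of the equations
\begin{equation}\label{eq:nu}
\begin{gathered}
\nu^{ij}(\delta\nu)^{i'j'}=\nu^{ii'}(\delta\nu)^{jj'}\,,\\
\nu\,Q\,\delta\nu=0\,,\qquad\tr\big(G(p)^T\nu\big)\,\delta\nu=0
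\end{gathered}
\end{equation}
for all indices and all of the above matrices $Q$ and $G$.

Step 2) Proof of (i). By Hadamard's lemma applied to $H(b)-H(a)$, we have $|H(b)-H(a)|^2=(b-a)^Tv'(a,b)$ with $v'(0)=0$. Then
\begin{equation*}
\eta=\big(p,H(p),v(p,p^+),v'(p,p^+)\big)
\end{equation*}
solves \eqref{eq:sliding} and vanishes at the origin. Put $\mu^\alpha=\eta^\alpha$ and determine $\varrho$ from \eqref{eq:quadrics} with $\varrho(0)=1$. The matrix $\nu=\mu\,(\delta\mu)^T$ is a function of $p_{[0,2]}$ of class $\mathcal{C}$, solves \eqref{eq:nu}, and has $\nu^{00}=1$. Hence Proposition \ref{prop:sufficient} applies.

Step 3) To prove (ii), we evaluate the solution from Proposition \ref{prop:necessary} along a step in $p$. Let $\chi$ and $\omega$ denote the deviations of $(q,z)$ and $(p,w)$ from the equilibrium, so that $\nu=\nu(\chi,\omega_{[-L,L]})$ for some $L$. With new variables $a$, $b$ and $\epsilon_k$, substitute
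\begin{equation}\label{eq:step}
\omega_{[k]}=(p_k,0)+\epsilon_k\,,\qquad
p_k=\begin{cases}a\,,&k<0\\ b\,,&k\geq0\,.\end{cases}
\end{equation}
Each $\delta^k\nu$ becomes a series in finitely many of the $\epsilon_j$ with coefficients over $\mathbb{R}[[a,b,\chi]]$. It is nonzero, as one sees by setting $a=b=0$.

Order the components of the $\epsilon_j$ first by time and then by their index, and order their monomials first by total degree and then lexicographically. This order is compatible with multiplication and with time shifts. Let $\nu_k\neq0$ be the coefficient of the least monomial that occurs in $\delta^k\nu$. In the $k$th shift of \eqref{eq:bilinear}, take the coefficient of the product of the least monomials of $\delta^k\nu$ and $\delta^{k+1}\nu$. This shows that \eqref{eq:nu} holds with $(p_k,\nu_k,\nu_{k+1})$ in place of $(p,\nu,\delta\nu)$, for every $k\in\mathbb{Z}$.

By the first equation of \eqref{eq:nu}, every row of $\nu_k$ is parallel to every column of $\nu_{k+1}$. Thus there are nonzero vectors $\mu_k$ over $\mathbb{R}((a,b,\chi))$ such that $\nu_k$ is a nonzero multiple of $\mu_k\mu_{k+1}^T$. By the second equation they satisfy \eqref{eq:quadrics}, and we scale them to $\mu_k^0=1$. By the third equation, the corresponding sequence $\eta_k$ solves \eqref{eq:sliding}. In particular,
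\begin{equation}\label{eq:junction}
\begin{gathered}
H_{k+1}=H_k\quad\text{for }k\neq-1\,,\\
\Gamma(a,b,H_{-1},H_0,v_{-1})=0\,.
\end{gathered}
\end{equation}
The entries of $\mu_k$, and thus those of $H_k$, are quotients $\nu_k^{i0}/\nu_k^{00}$.

Step 4) We show that $H_{-1}$ and $H_0$ are values of one and the same function. Let $T_a$ be the invertible affine map $\chi\mapsto\chi^+$ given by \eqref{eq:universal} for $p=a$, with $w$ and $u_w$ at their equilibrium value. The equations for $\chi^+$ do not contain $u_p$. Therefore, modulo the $\epsilon_j$, the substitution \eqref{eq:step} turns $\delta^k\chi$ into $T_a^k\chi$ for $k\leq0$ and into $T_b^k\chi$ for $k\geq0$.

Let $\bar\nu(a,\chi)$ be the coefficient of the least monomial in $\nu$ under the substitution $\omega_{[j]}=(a,0)+\epsilon_j$ for all $j$. Its entries belong to $\mathcal{C}$. Now consider
\begin{equation*}
\delta^k\nu=\nu(\delta^k\chi,\omega_{[k-L,k+L]})\,.
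\end{equation*}
For $k<-L$, all arguments $\omega_{[j]}$ displayed here have $j<0$. The substitution $\chi\mapsto T_a^k\chi$ is an automorphism of $\mathbb{R}[[a,\chi]]$, and the terms of $\delta^k\chi$ that contain some $\epsilon_j$ contribute only to monomials of higher than the least degree. Since the order is shift-invariant, $\nu_k=\bar\nu(a,T_a^k\chi)$. Likewise, $\nu_k=\bar\nu(b,T_b^k\chi)$ for $k\geq L$.

Let $\bar H(a,\chi)$ be formed from $\bar\nu$ in the same way as $H_k$ is formed from $\nu_k$. For $k<-L-1$, the equality $H_{k+1}=H_k$ implies $\bar H(a,T_a\chi)=\bar H(a,\chi)$. Together with \eqref{eq:junction}, this gives
\begin{equation*}
H_{-1}=\bar H(a,\chi)\,,\qquad H_0=\bar H(b,\chi)\,.
\end{equation*}

Step 5) It remains to remove $\chi$. By \eqref{eq:quadrics} and \eqref{eq:squares}, all entries of $\mu_{-1}$ and $\mu_0$ have nonnegative order along $\chi^1=0$. After cancelling powers of $\chi^1$, we can therefore set $\chi^1=0$ in these quotients. This preserves \eqref{eq:quadrics} and the equation $\Gamma=0$, and numerators and denominators remain in $\mathcal{C}$. Repeating this for all components of $\chi$ turns $\bar H(a,\chi)$, $\bar H(b,\chi)$ and $v_{-1}$ into a solution $H(a)$, $H(b)$, $v$ of \eqref{eq:twopoint}. It is bounded because of the last equation in \eqref{eq:quadrics}.
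\end{pf}

\section{Universality of Flatness}\label{sec:four}

\subsection{The Universality Theorem}
Theorem \ref{thm:twopoint} leaves a gap between regular and bounded solutions. We close it by a suitable encoding of \eqref{eq:problem}. Derivatives and compositions are expressed by two-point conditions, as in Whitney's description of differentiable functions. The passage to complex arguments forces a bounded quotient to be a power series. Finally, an oscillating auxiliary function allows a smooth solution to have a residual whose Taylor series vanishes.

\begin{prop}\label{prop:encoding}
For every problem \eqref{eq:problem}, one can construct a two-point problem such that the following are equivalent for every admissible class $\mathcal{C}$ containing the coefficients of $P$ and the entries of $J$:
\begin{enumerate}[(i)]
\item The problem \eqref{eq:problem} has a solution in $\mathcal{C}$.
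\item There is a regular solution of class $\mathcal{C}$.
\item There is a bounded solution of class $\mathcal{C}$.
\end{enumerate}
If the solution in (i) converges, then the solution in (ii) can be chosen analytic.
\end{prop}
\begin{pf}
Take $n_p=2d$ and identify $\mathbb{R}^{2d}$ with $\mathbb{C}^d$. Complex quantities always stand for their real and imaginary parts. The unknown tuple is
\begin{equation*}
H=\big(h,X_1,X_2,(Y_I)_{I\in\mathcal{I}},\sigma,\tau\big)
\end{equation*}
with $h,Y_I\in\mathbb{C}^s$, $X_1,X_2\in\mathbb{C}^{s\times d}$, $\sigma\in\mathbb{R}^2$ and $\tau\in\mathbb{R}^{2\times2d}$. Components of $H$ written without an argument are evaluated at $a$. Put $\Delta=b-a$ and
\begin{equation*}
R=\big|P\big(a,h,J+X_1,(Y_I)_{I\in\mathcal{I}}\big)\big|^2+|X_2|^2\,.
\end{equation*}
For real tuples $S$ and $\epsilon$, let $S\lhd\epsilon$ denote the equation $|S|^2=\sum_j\epsilon^jv^j$, where the $v^j$ are new components of $v$ that occur in no other equation. Let $\Delta^3$ be the tuple of all cubic monomials in the real coordinates of $\Delta$. The two-point problem consists of
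\begin{subequations}\label{eq:encoding}
\begin{align}
H&\lhd a\label{eq:enc_origin}\\
\IM h&\lhd\IM a\label{eq:enc_real}\\
h(b)-Y_I&\lhd b-h^I\,,\ \ I\in\mathcal{I}\label{eq:enc_comp}\\
h(b)-h-(J+X_1)\Delta-X_2\bar\Delta&\lhd\Delta^3\label{eq:enc_dh}\\
\sigma(b)-\sigma-\tau\Delta&\lhd\Delta^3\label{eq:enc_ds}
\end{align}
\end{subequations}
together with
\begin{equation}\label{eq:oscillation}
\begin{gathered}
|\sigma|^2=R^2\,,\\
|a|^4(\sigma^1\tau^2_1-\sigma^2\tau^1_1)+2(\RE a^1)R^2=0\,.
\end{gathered}
\end{equation}
Here $\tau_1$ is the column of $\tau$ that belongs to the coordinate $\RE a^1$.

(i) $\Rightarrow$ (ii): Substitute the complex variable $a$ into the given solution. By Borel's lemma, the resulting series is the Taylor series of a smooth map $h:\mathbb{C}^d\to\mathbb{C}^s$. Replacing $h(a)$ by $(h(a)+\overline{h(\bar a)})/2$ does not change this series and makes $h$ real for real $a$. Put
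\begin{equation*}
X_1=\partial_ah-J\,,\quad X_2=\partial_{\bar a}h\,,\quad Y_I=h\circ h^I
\end{equation*}
with the Wirtinger derivatives $\partial_a$ and $\partial_{\bar a}$. Then the Taylor series of $R$ vanishes. Hence
\begin{equation*}
\sigma=R\cdot\big(\cos|a|^{-2},\,\sin|a|^{-2}\big)\,,\qquad\sigma(0)=0
\end{equation*}
is smooth and has a vanishing Taylor series as well. With its real Jacobian $\tau$, the equations \eqref{eq:oscillation} hold, and $H(0)=0$.

By Hadamard's lemma, the left-hand sides of \eqref{eq:enc_origin}--\eqref{eq:enc_comp} lie in the ideals generated by the right-hand sides. Their squared norms thus lie in the squares of these ideals. Likewise, the squared norms in \eqref{eq:enc_dh} and \eqref{eq:enc_ds} lie in the fourth power of the ideal generated by $\Delta$. So \eqref{eq:encoding} holds with functions $v$ of class $\mathcal{C}$ that vanish at the origin. If the given series converges, we take its holomorphic sum for $h$. Then $R=0$ and $\sigma=0$, and all functions are analytic.

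(ii) $\Rightarrow$ (iii): Pass to Taylor series. The series $1-|H|^2-|v|^2$ has constant term $1$ and is therefore a square.

(iii) $\Rightarrow$ (i): By \eqref{eq:squares}, the components of $v$ have nonnegative order along every formal submanifold $Z$. Hence $S\lhd\epsilon$ implies
\begin{equation}\label{eq:orders}
2\min_i\ord_ZS^i\geq\min_j\ord_Z\epsilon^j\,.
\end{equation}

Step 1) Take $Z=\{\Delta=0\}$. By \eqref{eq:orders}, the left-hand sides of \eqref{eq:enc_dh} and \eqref{eq:enc_ds} have order at least $2$. The same holds for the first-order Taylor remainder of any element of $\mathbb{R}((a))$, whereas a nonzero linear form in $\Delta$ over $\mathbb{R}((a))$ has order $1$. It follows that $J+X_1=\partial_ah$, that $X_2=\partial_{\bar a}h$, and that $\tau$ is the real Jacobian of $\sigma$.

Step 2) Take $Z=\{a=0\}$ and suppose that $R\neq0$ has order $k$. By the first equation of \eqref{eq:oscillation}, the components of $\sigma$ have order at least $k$, so those of $\tau$ have order at least $k-1$. In the second equation, the first summand then has order at least $2k+3$, while the second has order $2k+1$. This is impossible. Hence $R=0$, which means $P=0$ and $\partial_{\bar a}h=0$.

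Step 3) We show that every component $h^j$ belongs to $\mathbb{C}[[a]]$. Write $h^j=U/V$ with $U,V\in\mathbb{C}[[a,\bar a]]$. Since $\partial_{\bar a}h^j=0$, we have $\partial_{\bar a}^\alpha U=h^j\,\partial_{\bar a}^\alpha V$ for all multi-indices $\alpha$. Choose $\alpha$ such that $\partial_{\bar a}^\alpha V$ does not vanish identically for $\bar a=0$. Then $h^j$ is a power series in $\bar a$ over the field $\mathbb{C}((a))$. As its derivatives with respect to $\bar a$ vanish, it belongs to $\mathbb{C}((a))$.

We may thus take $U$ and $V$ coprime in $\mathbb{C}[[a]]$. By boundedness, there is a nonzero real series $\Theta$ in the real coordinates of $(a,b)$ such that
\begin{equation}\label{eq:sos}
\Theta^2\big(|V|^2-|U|^2\big)
\end{equation}
is a sum of squares of real power series. Suppose that $V(0)=0$. Then there is a formal curve $a(t)$ with $a(0)=0$, $V(a(t))=0$ and $U(a(t))\neq0$. Indeed, if $U(0)\neq0$, we take $a(t)=0$. Otherwise $d\geq2$, and after a linear change of coordinates $U$ and $V$ are, up to units, coprime Weierstrass polynomials in the last variable. Restrict the other variables to a line through the origin on which the resultant does not vanish identically, take a Puiseux root of $V$, and reparameterize.

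Now add $t^kc$ to the curve $(a(t),0)$, where $k$ exceeds the order of $U(a(t))$, and $c$ is a generic constant vector. Along the new curve, $\Theta$ is nonzero, and $V$ has a larger order than $U$. With $t$ regarded as a real variable, \eqref{eq:sos} then has a negative leading coefficient, which is impossible for a sum of squares. Therefore $V(0)\neq0$ and $h^j\in\mathbb{C}[[a]]$.

Step 4) Apply \eqref{eq:orders} to \eqref{eq:enc_origin} with $Z=\{a=0\}$. This gives $h(0)=0$ and $\partial_ah(0)=J$. From \eqref{eq:enc_real} with $Z=\{\IM a=0\}$ we see that $h$ has real coefficients. Finally, take $Z=\{b=h^I(a)\}$ in \eqref{eq:enc_comp}. Both $h(b)-Y_I$ and $h(b)-h\circ h^I$ have positive order along $Z$. Their difference does not depend on $b$, and nonzero quotients that do not depend on $b$ have order $0$. Thus $Y_I=h\circ h^I$, and $h$ solves \eqref{eq:problem}. The components of $\RE h$ are power series and quotients of series in $\mathcal{C}$, so they belong to $\mathcal{C}$. Setting $\IM a=0$ shows that the solution lies in $\mathcal{C}$.
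\end{pf}

We can now state the main result.

\begin{thm}\label{thm:main}
For every problem \eqref{eq:problem}, one can construct a polynomial system \eqref{eq:sys} of degree at most three, with an equilibrium at the origin and a controllable linearization at every equilibrium, which has the following property. Fix any equilibrium and any admissible class $\mathcal{C}$ that contains its coordinates, the coefficients of $P$ and the entries of $J$. Then the following are equivalent:
\begin{enumerate}[(i)]
\item The problem \eqref{eq:problem} has a solution in $\mathcal{C}$.
\item The system has a flat output of class $\mathcal{C}$ around the equilibrium.
\item The system has an $x$-flat output of class $\mathcal{C}$ around the equilibrium.
\end{enumerate}
If the solution in (i) converges, then the flat output in (iii) can be chosen analytic. In particular, the system is flat if and only if \eqref{eq:problem} has a formal solution, and it has an analytic flat output if and only if \eqref{eq:problem} has a convergent solution.

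The dimensions $n$ and $m$ depend only on the format of the problem. The coefficients of $f$ are polynomials over $\mathbb{Q}$ in the coefficients of $P$ and the entries of $J$, and these polynomials can be computed from the format.
\end{thm}
\begin{pf}
Apply Theorem \ref{thm:twopoint} to the two-point problem of Proposition \ref{prop:encoding}. Extend the resulting system \eqref{eq:universal} by shift chains, such that
\begin{equation*}
x=\big(q,z,(p,w)_{[-N-1,2]}\big)\,,\qquad u=(p,w)_{[3]}
\end{equation*}
and $\zeta=(p,w)_{[-N-1]}$. The extended system still has degree at most three. It has the same coordinates \eqref{eq:coordinates} and the same shift operator as \eqref{eq:universal}, and hence the same flat outputs. This also holds for the linearizations, which are thus controllable by Remark \ref{rem:controllable}.

If (i) holds, then there is a regular solution of class $\mathcal{C}$, and item (i) of Theorem \ref{thm:twopoint} gives (iii), including the statement on analyticity. Clearly (iii) implies (ii). If (ii) holds, then item (ii) of Theorem \ref{thm:twopoint} gives a bounded solution of class $\mathcal{C}$, and Proposition \ref{prop:encoding} gives (i).

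The data $P$ and $J$ enter the construction only through the coefficients of $\Gamma$, which are polynomials in these data and appear as entries of the matrices $G$. Everything else is determined by the format.
\end{pf}

\begin{rem}
The form \eqref{eq:problem} is natural for the flatness problem. If $(x,u)\mapsto(f,\zeta)$ is polynomial with a polynomial inverse, as it is for the above systems, then the identity \eqref{eq:param} is itself of this form once $L$ and the linear parts of $\varphi$ and $F$ are fixed. The unknowns are $F$ and the shifts of $\varphi$, regarded as functions of a common set of variables.
\end{rem}

\subsection{Consequences for Flatness Tests and Flat Outputs}\label{sec:consequences}
We first illustrate Theorem \ref{thm:main} by two classical equations. In what follows, a cubic system is a polynomial system of degree at most three with an equilibrium at the origin, and flatness refers to this equilibrium.

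\begin{exmp}\label{ex:siegel}
Let $\lambda=\exp(2\pi\mathrm{i}\rho)$ with $\rho\in\mathbb{R}$, and consider
\begin{equation*}
h(\lambda\xi)=\lambda h(\xi)+h(\xi)^2\,,\quad h(0)=0\,,\quad h'(0)=1
\end{equation*}
for a complex power series $h$. Together with the Cauchy--Riemann equations, this is a problem \eqref{eq:problem} in two real variables. For irrational $\rho$, a comparison of coefficients gives a unique formal solution. For rational $\rho$ there is none, since otherwise an iterate of $\lambda\xi+\xi^2$ would be the identity. By \cite{Brj71} and \cite{Yoc95}, the formal solution converges if and only if
\begin{equation}\label{eq:brjuno}
\sum_k\frac{\log q_{k+1}}{q_k}<\infty\,,
\end{equation}
where the $q_k$ are the denominators of the continued fraction convergents of $\rho$.

We obtain a family of cubic systems of fixed dimensions whose coefficients are polynomials in $\cos2\pi\rho$ and $\sin2\pi\rho$. A member of this family is flat if and only if $\rho$ is irrational. It has an analytic flat output if and only if, in addition, \eqref{eq:brjuno} holds. Every interval of parameters therefore contains systems that are not flat, systems with an analytic flat output, and flat systems without any analytic flat output.
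\end{exmp}

\begin{exmp}
The problem $h(\xi)=\xi+h(\xi^2)$, $h(0)=0$, $h'(0)=1$ in one variable has the unique solution $\sum_{k\geq0}\xi^{2^k}$. This series converges and satisfies no algebraic differential equation (\cite{Mah30}). Hence there is a cubic system with rational coefficients which has an analytic $x$-flat output, but no flat output with a differentially algebraic Taylor series.
\end{exmp}

For the algorithmic consequences we use three standard facts about the recursively enumerable sets $\mathcal{W}_0,\mathcal{W}_1,\ldots\subseteq\mathbb{N}$, see \cite{Soa87}. The set of all $e$ with $\mathcal{W}_e=\emptyset$ is not recursively enumerable. The set of all $e$ for which $\mathcal{W}_e$ is finite is $\Sigma^0_2$-complete, and is therefore undecidable even with an oracle for the halting problem. Finally, there are disjoint sets $\mathcal{W}_{e_0}$ and $\mathcal{W}_{e_1}$ that are not separated by any decidable set.

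\begin{cor}\label{cor:algorithms}
There are $n$ and $m$, which may differ between the items, such that the following holds for the cubic systems with $n$ states, $m$ inputs and rational coefficients.
\begin{enumerate}[(i)]
\item Neither the flat systems nor the systems with an $x$-flat output form a recursively enumerable set.
\item The existence of an analytic flat output is $\Sigma^0_2$-complete. It is already $\Sigma^0_2$-hard on a computable sequence of systems that all have smooth $x$-flat outputs.
\item Some system has an analytic $x$-flat output, but no flat output with a computable Taylor series.
\end{enumerate}
\end{cor}
\begin{pf}
By the Davis--Putnam--Robinson--Matiyasevich theorem (\cite{Mat93}), there is an integer polynomial $D(e,\alpha)$ in $e$ and $\alpha=(\alpha_1,\ldots,\alpha_d)$ with
\begin{equation*}
\mathcal{W}_e=\{\alpha_1:\alpha\in\mathbb{N}^d,\ D(e,\alpha)=0\}\,.
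\end{equation*}
Following \cite{DL84}, put $\vartheta_i=\xi^i\partial_{\xi^i}$ and $D_e=D(e,\vartheta_1,\ldots,\vartheta_d)$. The operator $D_e$ multiplies the monomial $\xi^\alpha$ by $D(e,\alpha)$. Let
\begin{equation*}
\Omega=\prod_{i=1}^d\frac{1}{1-\xi^i}=\sum_\alpha\xi^\alpha\,,\qquad
g_e=\sum_{D(e,\alpha)\neq0}\frac{\xi^\alpha}{D(e,\alpha)}\,.
\end{equation*}
The series $g_e$ converges, since its coefficients are bounded by $1$. After clearing the denominator of $\Omega$, Remark \ref{rem:order} turns each of the following sets of equations into a problem \eqref{eq:problem} whose format does not depend on $e$. We then apply Theorem \ref{thm:main}.

(i) Consider $D_eg=\Omega$, and prescribe for $g$ the Taylor polynomial of $g_e$, which can be computed from $e$. A formal solution exists if and only if $\mathcal{W}_e=\emptyset$.

(ii) For unknowns $g(\xi,t)$ and $S(\xi,t)$, consider
\begin{equation*}
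\begin{gathered}
D_eS=0\,,\qquad S(\xi,0)+D_eg=\Omega\,,\\
\partial_tS=\vartheta_1(\vartheta_1+\ldots+\vartheta_d)S\,.
\end{gathered}
\end{equation*}
A comparison of coefficients shows that every solution has
\begin{equation*}
S=\sum_{D(e,\alpha)=0}\exp(\alpha_1|\alpha|t)\,\xi^\alpha\,,
\end{equation*}
and that this $S$ together with $g=g_e$ is a solution. We prescribe its Taylor polynomials, which are rational and can be computed from $e$. All resulting systems thus have $x$-flat outputs. The series $S$ has nonnegative coefficients. It converges if and only if the sum of $(\varepsilon\exp(\alpha_1\varepsilon))^{|\alpha|}$ over the zeros $\alpha$ of $D(e,\cdot)$ is finite for some $\varepsilon>0$. This is the case if and only if $\alpha_1$ is bounded on these zeros, that is, if and only if $\mathcal{W}_e$ is finite. This proves hardness.

For membership in $\Sigma^0_2$, note that by Lemma \ref{lem:independent} an analytic flat output exists if and only if, for some $L,c\in\mathbb{N}$, the identity \eqref{eq:param} has a solution $(\varphi,F)$ without constant terms whose coefficients of degree $k$ are bounded by $c^k$. For fixed $L$ and $c$, the admissible coefficient sequences form a compact set. Hence a solution exists if and only if the identity can be solved within these bounds up to every finite degree. For each degree, this is a finite system of polynomial equations and inequalities over $\mathbb{Q}$, whose real solvability is decidable by Tarski's theorem.

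(iii) For unknowns $g$, $g'$ and $S$, impose $\partial_{\xi^i}S=0$ for $i\geq2$, and
\begin{equation*}
D_{e_0}g=(1-\xi^1)\,\Omega S\,,\qquad D_{e_1}g'=\Omega-(1-\xi^1)\,\Omega S\,.
\end{equation*}
With $S=\sum_kS_k(\xi^1)^k$, these equations read
\begin{equation*}
D(e_0,\alpha)\,g_\alpha=S_{\alpha_1}\,,\qquad D(e_1,\alpha)\,g'_\alpha=1-S_{\alpha_1}\,.
\end{equation*}
If $S_k$ is the indicator sequence of $\mathcal{W}_{e_1}$, they have a solution with rational coefficients bounded by $1$. We prescribe the Taylor polynomials of this convergent solution. On the other hand, every solution has $S_k=0$ on $\mathcal{W}_{e_0}$ and $S_k=1$ on $\mathcal{W}_{e_1}$. If a solution were computable, then approximating $S_k$ with an error below $1/3$ and comparing the result with $1/2$ would give a decidable separating set.
\end{pf}

\section{Conclusion}
We have shown that every polynomial functional-differential problem with prescribed initial terms is equivalent to the flatness of a cubic discrete-time system around its equilibria, and that this equivalence preserves the regularity of the solutions. The differential equations that arise in testing general difference flatness are thus inherent in the problem. No algorithm can extend the tests for forward- and backward-flatness to all polynomial systems, even if it is only required to terminate on the flat ones, and even if only $x$-flat outputs are sought. Moreover, knowing that a system is flat does not guarantee that the Taylor series of a flat output can be computed.

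The construction uses many inputs, and we have not tried to minimize their number. It remains open for which $m$ these phenomena first occur, and whether a similar theorem holds for differential flatness.

\end{document}
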